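\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Bertrand}{\textsc{Bertrand}\xspace}
\newcommand{\Providence}{\textsc{Providence}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\Bravo}{\textsc{Bravo}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}

\title{\bf \Bertrand: a Risk-Limiting Audit from Box Subtotals\\ with Asymptotically Optimal Two-Candidate Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-limiting audit (RLA) checks an election outcome against the paper ballots. With margin $m$, risk limit $\alpha$ and no cast vote records, the standard audits either poll on the order of $\ln(1/\alpha)/m^2$ ballots or hand count on the order of $\ln(1/\alpha)/m$ whole boxes. We present \Bertrand, an RLA that needs only a ballot manifest and the reported subtotal of each box. It reads a sampled box only until the reported winner catches up with the reported share. Its risk limit holds whatever the order of the ballots. If the subtotals are right, and boxes hold at most $b$ ballots and are read in random order, it ends after one round of $\lceil\ln(1/\alpha)/\ln(1+m)\rceil$ box draws and reads at most $1+\frac{\pi}{4}\sqrt b$ ballots per draw on average.

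We then find the least workload of any RLA with this information, in the model of Broadrick, Vora and Zag\'orski, which charges for ballots, boxes and rounds. The result is asymptotic. It concerns two-candidate contests with right subtotals, vanishing margin, and many more than $1/m$ boxes, of comparable sizes and with vote shares bounded away from $0$ and $1$. \Bertrand is optimal up to a constant factor for all box sizes and all costs. It is optimal including the leading constant when $1\ll b\ll 1/m^2$ and when $b\gg1/m^2$. In the first range, for equal and nearly evenly split boxes, $(1+o(1))\sqrt{\pi b/8}\,\ln(1/\alpha)/m$ ballots are necessary and sufficient.
\end{abstract}

\section{Introduction}\label{sec:intro}
Paper ballots protect an election only if someone looks at them. A risk-limiting audit looks at enough of them that a wrong outcome is confirmed with probability at most $\alpha$. The work must often be finished before a certification deadline, and it is greatest in close contests. Many voting systems cannot link a paper ballot to an electronic record, but do report a subtotal for each precinct or box. We ask how much work an audit of such a system requires.

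Our answer rests on a simple rule. Suppose a box of $1000$ ballots is reported as a tie between Alice and Bob, and Alice is the reported winner of the contest. Cut the stack at a random place and read consecutive ballots, wrapping around at the end. Stop as soon as Alice has at least as many votes as Bob. If the report is right, this always happens, after fewer than $26$ ballots on average when the order is random. If Alice has only $490$ votes, then by the ballot theorem \cite{bertrand,takacs} she never catches up with probability $2\%$. This is exactly the fraction of her reported votes that are missing. The short count therefore has the same chance of raising an alarm as checking one of her reported votes against its paper ballot would have, if ten of those votes were false.

\subsection{Background}
Write $a=\ln(1/\alpha)$, and let $m$ be the margin and $b$ the box size. A \emph{ballot comparison} audit examines $O(a/m)$ ballots, but needs a cast vote record (CVR) for each ballot and a way to find the matching paper. A \emph{batch comparison} audit needs only subtotals, and examines $O(ab/m)$ ballots in $O(a/m)$ boxes. A \emph{ballot polling} audit, such as \Bravo \cite{bravo}, \Minerva \cite{minerva} or \Providence \cite{providence}, needs neither. When it samples with replacement it draws at least about $2a/m^2$ ballots on average, scattered over many boxes. Fuller, Harrison and Russell \cite{sublinear} give a recent account of these methods.

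\subsection{Open Questions in the Literature}
Broadrick, Vora and Zag\'orski \cite{providence} argue that a count of ballots is a poor measure of effort, because unsealing a box and organizing a round also take time. They propose a workload model that charges for all three. They use simulations to compare ballot polling audits in this model and to tune their round schedules. This leaves two questions.
\begin{description}
\item[What is the least workload of any RLA?] An audit may choose which boxes to open, and how far to read in each, in light of all that it has seen.
\item[Must the three costs be traded against each other?] Ballot polling opens many boxes, batch comparison reads many ballots, and a polling audit saves rounds by drawing extra ballots.
\end{description}

\subsection{Our Contributions}
We answer both questions asymptotically for two-candidate contests with reported box subtotals. We provide the following:
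\begin{enumerate}
\item The \Bertrand audit, with a proof that it is risk-limiting for every order of the ballots and every adaptive choice of round sizes (Theorem~\ref{thm:risk}). It applies to any assertion that a bounded ballot score has mean above $1/2$.
\item Explicit workload bounds for right subtotals and random reading order (Theorem~\ref{thm:upper}). With certainty the audit takes one round. For small $m$ it makes about $a/m$ box draws and reads $O(a\sqrt b/m)$ ballots on average. A second setting makes about $2a/m$ draws and reads at most about $2a/m^2$ ballots, however large the boxes are.
\item A proof that these orders of magnitude survive tabulation errors whose total overstatement is at most a fixed fraction, below one, of what would change the outcome (Theorem~\ref{thm:errors}).
\item Matching lower bounds for all adaptive RLAs (Theorem~\ref{thm:main}). These assume two candidates, right subtotals, $m\to0$, and many more than $1/m$ boxes, of comparable sizes and with shares bounded away from $0$ and $1$. They match up to a constant factor for every $b$, and up to $1+o(1)$ for $1\ll b\ll1/m^2$ and for $b\gg1/m^2$. In the first range there is no tradeoff: one audit minimizes ballots, boxes and rounds together. In the second we find the tradeoff in closed form.
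\end{enumerate}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work and sets out the model. Section~\ref{sec:audit} defines and analyzes the audit. Section~\ref{sec:workload} proves optimality, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} proves the two single-box estimates behind the lower bound.

\section{Related work}\label{sec:related}
Batch comparison audits commonly draw a box with probability proportional to a bound on its error \cite{apr,stark09}. We keep that design, and replace the full hand count used there and in later work \cite{karov}. ONEAudit \cite{oneaudit,dice} compares individual sampled ballots with the reported average of their box. It gains from lopsided boxes, but for boxes that are not lopsided its sample size still grows as $1/m^2$. Adaptive comparison audits \cite{adaptive} obtain CVRs for the sampled boxes only. Direct ballot selection \cite{sublinear} avoids searching for ballots, and uses CVRs and imprinted identifiers.

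The closest earlier result comes from property testing. Gur and Rothblum \cite{gur} give a proof of proximity for Hamming weight in which the prover supplies the weights of blocks. The verifier checks blocks at a range of precisions, following Levin's work investment strategy. In our notation it reads $\sqrt b/m$ bits up to logarithmic factors, with two-sided error. The square-root scaling is thus known in that setting, although we know of no election audit that uses it. Our upper bound has no extra logarithms and never rejects right subtotals, and we prove its constant optimal under the assumptions above. Arnon, Ben-David and Yogev \cite{arnon} obtain one-sided error for Hamming weight in a model where the proof may depend on the positions of the bits, which subtotals do not.

The probabilistic tools are classical. Equation~\eqref{eq:ballot} below is a form of Tak\'acs's ballot theorem \cite{takacs}. The constant $\sqrt{\pi/8}$ also arises, from the same kind of path, in linear probing \cite{fpv}. Our lower bound uses the change of measure of Wald \cite{wald} and Chernoff \cite{chernoff}. Its main new ingredient is an explicit distribution of miscounts that no reading rule can detect at an asymptotically better rate per ballot than ours.

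\medskip
We now fix the model, which follows \cite{providence,shangrla}. There are $M$ boxes. A trusted manifest gives the number $b_i$ of ballots in box $i$. Put $n=\sum_ib_i$ and $b=\max_ib_i$. Each ballot has a \emph{score} in $[0,1]$. The true total score in box $i$ is $s_i$, and the untrusted reported subtotal is $t_i\in[0,b_i]$. The outcome is \emph{wrong} if $\sum_is_i\le n/2$. The reported margin $m\in(0,1]$ is defined by
\[
\sum_i t_i=(1+m)\,n/2 .
\]
The subtotals are \emph{right} if $s_i=t_i$ for all $i$. We write $\sigma_i\le1/2$ for the standard deviation of the score of a uniform ballot from box $i$, and $\bar\sigma=\sum_ib_i\sigma_i/n$.

In a \emph{two-candidate contest} every score is $1$ (reported winner) or $0$ (reported loser). A general plurality contest has one assertion for each winner and loser, with all other ballots scoring $1/2$. Confirming every assertion at level $\alpha$ gives an RLA \cite{shangrla}.

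An audit knows the manifest and the subtotals. It examines ballots at positions that it may choose randomly and adaptively, and it may output \emph{Correct}.

\begin{definition}[$\alpha$-RLA]
An audit is an $\alpha$-RLA if it outputs \emph{Correct} with probability at most $\alpha$ for all contents and orders of the boxes for which the outcome is wrong.
\end{definition}

\begin{definition}[Workload \cite{providence}]
Let $E_b$ be the expected number of ballots examined and $E_r$ the expected number of rounds. Let $E_p$ be the expected number of boxes opened, counting a box once in each round that uses it. For costs $w_b,w_p,w_r\ge0$, the workload is
\[
W=w_bE_b+w_pE_p+w_rE_r .
\]
\end{definition}

A round is one exchange in which the state sends instructions to the counties and receives their results. Every audit is charged for at least one round. Our instructions tell a county team when to stop reading a box. The team follows them using its own running tally, with no further communication.

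Throughout, $y_+=\max(y,0)$, and $\kl(p,q)$ is the relative entropy between Bernoulli distributions with means $p$ and $q$.

\section{\Bertrand}\label{sec:audit}
We first define a procedure for one box, and then an audit that repeats it.

\subsection{Definition}
\begin{definition}[Catch-up count]
Take a box of $b$ ballots and a \emph{target} $c>0$, and call $\rho=c/b$ the \emph{pace}. Choose a uniform starting position and an independent uniform $U\in(0,1)$. Read ballots in cyclic order from that position, and let $S_j$ be the total score of the first $j$. The count stops and \emph{passes} at the first $j\in\{1,\dots,b\}$ with
\[
S_j\ge(j-U)\rho .
\]
It \emph{fails} if there is no such $j$. The count is \emph{shuffled} if it uses a fresh uniformly random order of the ballots. It is \emph{capped at $\ell$} if it also stops and fails when it has not passed after $\ell$ ballots.
\end{definition}

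A shuffled count needs no physical shuffle. The team can retrieve ballots from a list of random positions, as in ballot polling.

\begin{definition}[\Bertrand]
Fix targets $c_i\ge0$ with sum $c_*>n/2$. Put $p_0=n/(2c_*)$ and fix $p_a\in(p_0,1]$. A \emph{draw} selects box $i$ with probability $c_i/c_*$ and performs a catch-up count on it with target $c_i$. Draws use independent randomness and are made in rounds. At the end of a round, with $N_+$ passes and $N_-$ failures so far, the audit outputs \emph{Correct} if
\begin{equation}\label{eq:ratio}
\Big(\frac{p_a}{p_0}\Big)^{N_+}\Big(\frac{1-p_a}{1-p_0}\Big)^{N_-}\ge\frac1\alpha ,
\end{equation}
where $0^0=1$. Otherwise it proceeds to another round or to a full hand count.
\end{definition}

The left side of \eqref{eq:ratio} is the \Bravo ratio, applied to passes and failures. The simplest setting is $c_i=t_i$ and $p_a=1$. It confirms the outcome when $\lceil a/\ln(1+m)\rceil$ draws all pass.

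\subsection{Risk-Limiting Property: Proof}
Let $T$ denote the number of ballots that a count reads.

\begin{lemma}\label{lem:ballot}
For a box with total score $s$, in any fixed order, an uncapped count with target $c$ satisfies
\begin{equation}\label{eq:ballot}
\Pr[\text{\rm fail}]=(1-s/c)_+ .
\end{equation}
If $s\ge c$, then also $\E T\le1+R/\rho$. Here $R$ is the largest value of $\rho\cdot(\text{length})-(\text{total score})$ over runs of at most $b$ cyclically consecutive ballots, including the empty run.
\end{lemma}
\begin{proof}
Place the ballots periodically on the integers. Let $h:\mathbb R\to\mathbb R$ be right-continuous, with slope $-\rho$ between integers and an upward jump at each integer equal to the score there. Then $h(u+b)=h(u)+s-c$.

If the count starts at $I\in\{1,\dots,b\}$, then $u=I-1+U$ is uniform on $(0,b)$, and $h(I+j-1)-h(u)=S_j-(j-U)\rho$. Say that $u$ \emph{dominates up to $z$} if $h(u')<h(u)$ for all $u'\in(u,z]$. The count has not passed by the ballot at $z$ exactly when $u$ dominates up to $z$.

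Let $z$ be an integer, or $z=\infty$ if $s<c$, and put $g_z(u)=\sup_{u\le u'\le z}h(u')$. This function is continuous because $h$ jumps only upward. On an interval $(i-1,i)$ with $i\le z$ it equals $\max(h(u),g_z(i))$. So almost everywhere its slope is $-\rho$ if $u$ dominates up to $z$, and $0$ otherwise. The dominating points in an interval $(y,y')$ therefore have measure $(g_z(y)-g_z(y'))/\rho$.

Suppose $s<c$. Since $h$ drops over each period, the count fails exactly when $u$ dominates up to $\infty$. As $g_\infty(0)-g_\infty(b)=c-s$, this has probability $(c-s)/(\rho b)=1-s/c$.

Suppose $s\ge c$. Then the count passes by $j=b$, and $T-1$ is the number of integers $z>u$ such that $u$ dominates up to $z$. By periodicity,
\[
\E T-1=\frac1b\sum_{z=1}^b\big|\{u<z:\ u\text{ dominates up to }z\}\big|
=\frac1{b\rho}\sum_{z=1}^b\Big(\sup_{y\le z}h(y)-h(z)\Big).
\]
Each supremum is attained at an integer in $[z-b,z]$, so each term is at most $R$.
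\end{proof}

\begin{theorem}\label{thm:risk}
\Bertrand is an $\alpha$-RLA. This holds with or without shuffling or caps, and also when round sizes are chosen with knowledge of earlier rounds.
\end{theorem}
\begin{proof}
Equation~\eqref{eq:ballot} holds for every order, and hence for a random order. A cap can only turn a pass into a failure. If the outcome is wrong, each draw therefore passes with probability at most
\[
\sum_{i:\,c_i>0}\frac{c_i}{c_*}\cdot\frac{s_i}{c_i}\le\frac{n}{2c_*}=p_0 ,
\]
independently of the other draws. Since $p_a>p_0$, the ratio in \eqref{eq:ratio}, updated after every draw, is a nonnegative supermartingale with initial value $1$. By Ville's inequality it ever reaches $1/\alpha$ with probability at most $\alpha$. The round sizes only select the times at which the ratio is inspected. A full hand count never confirms a wrong outcome.
\end{proof}

One random cut per draw is thus enough for the risk limit, provided the order is fixed before the cut is chosen. The order affects only the work, and Lemma~\ref{lem:ballot} bounds that effect through $R$.

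\subsection{Efficiency}
From now on counts are shuffled.

\begin{lemma}\label{lem:length}
Let the scores in a box have total $s$, mean $\mu$ and standard deviation $\sigma$. For $1\le j\le b$, a shuffled, uncapped count satisfies
\begin{equation}\label{eq:tail}
\Pr[\text{\rm no pass within $j$ ballots}]=\frac1\rho\,\E\Big(\rho-\frac{S_j}{j}\Big)_+ .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $s=c$, then $\E T\le1+\frac\pi4\,\sigma\sqrt b/\rho$.
\item[(b)] If $s>c$, then $\E T\le1+\sigma^2/(2\rho(\mu-\rho))$.
\item[(c)] If $s=c$, the scores are $0$ or $1$, and $\mu\in[\delta,1-\delta]$ for a fixed $\delta>0$, then $\E T=(1+o(1))\sqrt{\pi b/8}\;\sigma/\rho$ as $b\to\infty$, uniformly in $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the first $j$ ballots and their cyclic order. Their starting point is still uniform, so \eqref{eq:ballot} applies to them with target $j\rho$. This gives \eqref{eq:tail}. Summing \eqref{eq:tail} over $1\le j\le b-1$ gives $\E T-1$.

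(a) Assume $b\ge2$. The variance formula for sampling without replacement gives
\begin{equation}\label{eq:mad}
\E\Big(\mu-\frac{S_j}j\Big)_+=\frac12\,\E\Big|\mu-\frac{S_j}j\Big|\le\frac\sigma2\sqrt{\frac{b-j}{j(b-1)}} .
\end{equation}
The function $\sqrt{(b-u)/u}$ is decreasing. Its integral is $\pi b/2$ over $(0,b)$ and at least $2\sqrt{b-1}$ over $(0,1)$. Separating the term $j=1$,
\[
\sum_{j=1}^{b-1}\sqrt{\frac{b-j}j}\le\frac{\pi b}2-\sqrt{b-1}\le\frac\pi2\sqrt{b(b-1)} .
\]
The last step uses $b-\sqrt{b(b-1)}\le2-\sqrt2<2/\pi$. This proves (a).

(b) The function $(j\rho-\,\cdot\,)_+$ is convex, so its expectation at $S_j$ does not decrease if ballots are drawn with replacement \cite[Theorem~4]{hoeffding}. Then $X_j=j\rho-S_j$ is a random walk whose steps have mean $-(\mu-\rho)<0$ and variance $\sigma^2$. For such a walk, Spitzer's identity \cite{spitzer} and Kingman's inequality \cite{kingman} state that
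\[
\sum_{j\ge1}\frac{\E(X_j)_+}{j}=\E\sup_{j\ge0}X_j\le\frac{\sigma^2}{2(\mu-\rho)} .
\]

(c) By passing to subsequences we may assume that $\mu$ converges. Fix $u\in(0,1)$ and let $j=\lceil ub\rceil$. The variables $\sqrt b\,(\mu-S_j/j)$ have bounded second moments, and they obey the hypergeometric central limit theorem. Hence
\[
\sqrt b\;\E(\mu-S_j/j)_+=\sigma\sqrt{\frac{1-u}{2\pi u}}+o(1).
\]
By \eqref{eq:mad} the left side is at most $u^{-1/2}$. Integrate over $u$, using dominated convergence and $\int_0^1\sqrt{(1-u)/u}\,du=\pi/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that the subtotals are right, counts are shuffled and uncapped, and $p_a=1$. In each setting below, \Bertrand outputs \emph{Correct} with certainty after one round of $K$ draws. In particular $E_r=1$ and $E_p\le K$.
\begin{enumerate}
\item[(i)] With targets $c_i=t_i$,
\[
K=\Big\lceil\frac a{\ln(1+m)}\Big\rceil,\qquad E_b\le K\Big(1+\frac\pi4\sqrt b\Big).
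\]
\item[(ii)] With $\bar\sigma>0$, a \emph{slack} $\eta\in(0,m)$, and targets $c_i=\big(t_i-\eta b_i\sigma_i/(2\bar\sigma)\big)_+$,
\[
K=\Big\lceil\frac a{\ln(1+m-\eta)}\Big\rceil,\qquad E_b\le K\Big(1+\frac{2\bar\sigma^2}\eta\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $c_i\le s_i$, every draw passes, and the ratio after $K$ draws is $(2c_*/n)^K$. In (i) we have $2c_*/n=1+m$, and in (ii) we have $2c_*/n\ge1+m-\eta$. So the audit stops.

Box $i$ is drawn with probability $b_i\rho_i/c_*$, where $\rho_i=c_i/b_i$. In (i), Lemma~\ref{lem:length}(a) bounds the mean length of a draw by
\[
1+\frac\pi{4c_*}\sum_i\sigma_ib_i^{3/2}\le1+\frac\pi4\sqrt b .
\]
In (ii), a box that can be drawn has $s_i/b_i-\rho_i=\eta\sigma_i/(2\bar\sigma)$. If $\sigma_i=0$ its count has length $1$. Otherwise Lemma~\ref{lem:length}(b) applies. The mean length of a draw is at most $1+\sum_ib_i\sigma_i\bar\sigma/(\eta c_*)\le1+2\bar\sigma^2/\eta$.
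\end{proof}

In a plurality contest the $\sigma_i$ in (ii) are computed from the reported vote counts. The risk limit does not depend on their accuracy. With $\eta=m/2$ and small $m$, setting (ii) reads at most about $2a/m^2$ ballots. This is the average for ballot-by-ballot \Bravo, now reached in one round and from at most about $2a/m$ boxes.

Table~\ref{tab:numbers} evaluates setting (i). Its polling column is Wald's lower bound $a/\kl(\frac{1+m}2,\frac12)$. That bound applies to every RLA that uses only the votes on ballots drawn uniformly with replacement and confirms a right report with probability one.

\begin{table}[ht]
\centering
\begin{tabular}{|r|r|r|r|r|r|}
\hline
 & & & \multicolumn{3}{c|}{Expected ballots examined}\\
\cline{4-6}
$m$ & $b$ & Box draws $K$ & Polling (at least) & $K$ full counts & \Bertrand (at most)\\
\hline
$0.05$ & 100 & 48 & 1,841 & 4,800 & 425\\
$0.05$ & 1,000 & 48 & 1,841 & 48,000 & 1,241\\
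$0.01$ & 100 & 232 & 46,050 & 23,200 & 2,055\\
$0.01$ & 1,000 & 232 & 46,050 & 232,000 & 5,995\\
$0.0025$ & 100 & 923 & 736,826 & 92,300 & 8,173\\
$0.0025$ & 1,000 & 923 & 736,826 & 923,000 & 23,848\\
\hline
\end{tabular}
\caption{Two-candidate contests with right subtotals, equal boxes and $\alpha=0.1$. A ballot examined more than once is counted each time.}
\label{tab:numbers}
\end{table}

\subsection{Resistance to tabulation errors}
Real subtotals contain small errors, and with $p_a=1$ a single failure forces a full hand count. Taking $p_a<1$ avoids this. Recall that a wrong outcome requires an overstatement of at least $mn/2$.

\begin{theorem}\label{thm:errors}
Fix $\gamma\in[0,1)$. Put $\gamma'=(1+\gamma)/2$ and $q=m/(1+m)$. Run \Bertrand with targets $t_i$, with $p_a=1-\gamma'q$, with shuffled counts capped at $\ell=\lceil((1-\gamma)m)^{-2}\rceil$, and with rounds of $K=\lceil a/\ln(1+m)\rceil$ draws until it stops. If
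\[
\sum_i(t_i-s_i)_+\le\gamma\,mn/2 ,
\]
then $E_r=O(1)$, $E_p=O(K)$ and $E_b=O(K\min(\sqrt b,1/m))$. The constants depend only on $\gamma$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:tail} and \eqref{eq:mad} to boxes with $b_i\ge j$, and \eqref{eq:ballot} to the others. The probability that a draw does not pass within $j\le\ell$ ballots is at most
\[
\frac1{c_*}\sum_i\Big((t_i-s_i)_++\frac{b_i\sigma_i}{2\sqrt j}\Big)\le\gamma q+\frac1{2(1+m)\sqrt j} .
\]
Taking $j=\ell$ shows that a draw fails with probability at most $\gamma'q$. Summing over $j<\ell'=\min(b,\ell)$ shows that its mean length is at most $1+m\ell'+\sqrt{\ell'}=O(\min(\sqrt b,1/m))$.

Here $p_0=1-q$. A draw raises the logarithm of the ratio by at most $\ln(1+m)$. On average it raises it by at least $\kl(\gamma'q,q)\ge q\psi$, where $\psi=1-\gamma'+\gamma'\ln\gamma'>0$. Wald's identity, applied to whole rounds, gives
\[
E_r\,Kq\psi\le a+K\ln(1+m)\le2Km .
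\]
So $E_r\le4/\psi$. The expected number of draws is $KE_r$, and a second use of Wald's identity bounds $E_b$.
\end{proof}

\section{Audit workload}\label{sec:workload}
We now compare \Bertrand with every other audit. Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$.

\begin{definition}[Regular sequence]
A sequence of two-candidate contests with right subtotals is \emph{regular} if $m\to0$, $mM\to\infty$, and every box has $b_i\ge\delta b$ and $t_i/b_i\in[\delta,1-\delta]$.
\end{definition}

The condition $mM\to\infty$ says that a batch comparison audit would open a vanishing fraction of the boxes.

Let $W^*$ be the infimum of $W$ over all $\alpha$-RLAs that output \emph{Correct} with probability one when the subtotals are right, if need be after a full hand count. Workload is evaluated with each box in an independent uniformly random order. A lower bound for this order also holds for the worst order, and the workload of shuffled \Bertrand is the same for all orders.

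\subsection{The least workload}
\begin{theorem}\label{thm:main}
Consider a regular sequence, with costs $w_b,w_p,w_r\ge0$ that may vary along it.
\begin{enumerate}
\item[(a)] For all sufficiently late terms, with constants depending only on $\delta$,
\[
W^*=\Theta\Big(w_r+w_p\frac am+w_b\,a\min\Big\{\frac{\sqrt b}m,\frac1{m^2}\Big\}\Big).
\]
\item[(b)] If $b\to\infty$ and $m^2b\to0$, then
\[
W^*=(1+o(1))\Big(w_r+\frac am\,(w_p+\beta w_b)\Big),\qquad\text{where }\ \beta=\sqrt{\frac\pi2}\;\frac1n\sum_i\sigma_ib_i^{3/2}.
\]
\item[(c)] If $m^2b\to\infty$, then
\[
W^*=(1+o(1))\Big(w_r+\frac a{m^2}\Big(\sqrt{2\bar\sigma^2w_b}+\sqrt{2\bar\sigma^2w_b+mw_p}\Big)^2\Big).
\]
\end{enumerate}
In each case one of the settings of Theorem~\ref{thm:upper} attains the stated bound. In case (b) it is setting (i), whatever the costs.
\end{theorem}

For equal boxes with shares tending to $1/2$, we have $\beta\sim\sqrt{\pi b/8}$. The rest of this section proves the theorem.

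\subsection{Miscounts that are hard to detect}
For a box of $b$ ballots, let $P_t$ be the uniform distribution on strings in $\{0,1\}^b$ with $t$ ones. Let $Q$ be another distribution on $\{0,1\}^b$. Write $L_j$ for the probability of the first $j$ observed values under $Q$, divided by their probability under $P_t$. For a stopping time $T\in\{0,\dots,b\}$, define
\[
D_T(P_t\|Q)=\E[-\ln L_T].
\]
In such expressions, expectations are under $P_t$. The first lemma turns single-box bounds on $D_T$ into bounds on audits.

Let $B$ be the expected number of distinct boxes from which an audit reads a ballot. Then $B\le E_p$ and $B\le E_b$.

\begin{lemma}\label{lem:change}
Along a regular sequence, let $Q_i$ be exchangeable distributions on $\{0,1\}^{b_i}$, and let $\lambda\ge0$ satisfy $D_T(P_{t_i}\|Q_i)\le\lambda\,\E T$ for all $i$ and all stopping times $T$. Fill the boxes independently, making box $i$ all zeros with probability $\zeta<1$ and drawing it from $Q_i$ otherwise. Let $O_i$ be $t_i$ minus the resulting total. Suppose that under this filling
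\[
\liminf\frac{\sum_i\E O_i}{mn/2}>1\qquad\text{and}\qquad\sum_i\E O_i^2=O(mbn).
\]
Then every audit in the definition of $W^*$ satisfies
\[
\lambda E_b+B\ln\frac1{1-\zeta}\ge a-o(1).
\]
\end{lemma}
\begin{proof}
The outcome is wrong if $\sum_iO_i\ge mn/2$. By Chebyshev's inequality this fails with probability $O(b/(mn))=O(1/(mM))=o(1)$. So under the random filling the audit outputs \emph{Correct} with probability at most $\alpha+o(1)$.

All the distributions are exchangeable. We may therefore answer each request for an unseen ballot of box $i$ with the next term of that box's string. Let $T_i$ be the number of terms revealed. The audit's view consists of its coins and these answers. Its likelihood ratio, for the random filling against right subtotals, is a product $\Lambda=\prod_i\Lambda_i$. If $T_i=0$ then $\Lambda_i=1$. Otherwise $\Lambda_i\ge(1-\zeta)L^{(i)}_{T_i}$, where $L^{(i)}$ is the ratio for $Q_i$.

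With right subtotals, almost every view ends in \emph{Correct}. Taking expectations with right subtotals, we get $\E\Lambda\le\alpha+o(1)$. By Jensen's inequality,
\[
a-o(1)\le\E[-\ln\Lambda]\le B\ln\frac1{1-\zeta}+\sum_i\E\big[-\ln L^{(i)}_{T_i}\big].
\]
Given the coins and the strings of the other boxes, $T_i$ is a stopping time for the string of box $i$, which still has distribution $P_{t_i}$. The last sum is therefore at most $\lambda\sum_i\E T_i\le\lambda E_b$.
\end{proof}

The next two lemmas supply the distributions $Q_i$, and are proved in Appendix~\ref{sec:proofs}. Each concerns one box with $\mu=t/b\in[\delta,1-\delta]$. We put $v=\mu(1-\mu)$ and $f_r(k)=\binom rk\mu^k(1-\mu)^{r-k}$. Implied constants may depend on $\delta$, and are uniform in all other parameters unless indicated.

The first miscount occasionally removes about $\sqrt b$ of the winner's votes.

\begin{lemma}[Rare miscounts]\label{lem:rare}
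The numbers
\[
\nu(d)=\frac{d\,f_b(t-d)}{bv\,f_b(t)},\qquad d=1,\dots,t,
\]
form a probability distribution with mean $(1+o(1))\sqrt{\pi bv/2}$. For $0\le\omega\le1/2$, let $Q=(1-\omega)P_t+\omega\sum_d\nu(d)P_{t-d}$. Then every stopping time satisfies
\[
D_T(P_t\|Q)\le\big(1+o(1)+O(\omega)\big)\,\frac{2\omega}b\,\E T .
\]
The $o(1)$ terms tend to zero as $b\to\infty$, uniformly in $\mu$, $\omega$ and $T$.
\end{lemma}

The second lowers the winner's share slightly in most boxes.

\begin{lemma}[Widespread miscounts]\label{lem:wide}
Fix $\varepsilon\in(0,1)$. Let $Q$ draw the string from $P_t$ with probability $\varepsilon$, and otherwise as $b$ independent Bernoulli$(\mu-\Delta)$ values. If $\Delta\ge0$ is sufficiently small in terms of $\delta$ and $\varepsilon$, then every stopping time satisfies
\[
D_T(P_t\|Q)\le\Big((1+\varepsilon)\frac{\Delta^2}{2v}+O_\varepsilon(1/b)\Big)\E T .
\]
\end{lemma}

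\subsection{Optimality: Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every audit pays at least $w_r$ for rounds, and the audits of Theorem~\ref{thm:upper} pay exactly $w_r$. It remains to treat ballots and boxes, so assume $w_b+w_p>0$. Below, $\varepsilon\in(0,1/2]$ is held fixed along the sequence and sent to zero afterwards.

\emph{Boxes.} Apply Lemma~\ref{lem:change} with $Q_i=P_{t_i}$, $\lambda=0$ and $\zeta=(1+\varepsilon)m$. The mean total overstatement is $(1+\varepsilon)(1+m)mn/2$. The second moment condition follows from $0\le O_i\le b$. Hence
\begin{equation}\label{eq:boxes}
B\ge(1-o(1))\,a/m .
\end{equation}

\emph{Part (b).} Setting (i) makes $K\sim a/m$ draws. By Lemma~\ref{lem:length}(c), the mean length of a draw is
\[
(1+o(1))\,\frac1{c_*}\sum_ib_i\sigma_i\sqrt{\pi b_i/8}\sim\beta .
\]
This gives the upper bound.

For the lower bound take $\zeta=0$, and take $Q_i$ from Lemma~\ref{lem:rare} with $\omega_i=(1+\varepsilon)mb_i/(2\beta)$. Since $\beta=\Theta(\sqrt b)$, we have $\omega_i=O(m\sqrt b)\to0$. The mean total overstatement is
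\[
(1+o(1))\sum_i\omega_i\sigma_i\sqrt{\pi b_i/2}=(1+\varepsilon+o(1))\,mn/2 ,
\]
and again $0\le O_i\le b$. Lemma~\ref{lem:change} applies with
\begin{equation}\label{eq:lambdab}
\lambda=\big(1+o(1)+O(m\sqrt b)\big)(1+\varepsilon)\,m/\beta .
\end{equation}
So $E_b\ge(1-o(1))a\beta/m$. Together with \eqref{eq:boxes} this proves (b).

\emph{Part (c).} Put $A=2\bar\sigma^2w_b$ and $V=(\sqrt A+\sqrt{A+mw_p})^2/m^2$. Then $mV=w_p+2\sqrt{AV}$. Let $\eta=\sqrt{A/V}\le m/2$.

If $w_b=0$, setting (i) costs $(1+o(1))aw_p/m=(1+o(1))aV$. Otherwise use setting (ii) with slack $\eta$. It makes $K\sim a/(m-\eta)$ draws, each of mean cost at most
\[
w_p+w_b+A/\eta=V(m-\eta)+w_b .
\]
Since $V\ge8\bar\sigma^2w_b/m^2$, the last term is $o(Vm)$. The total is at most $(1+o(1))aV$.

For the lower bound put $\theta=2\eta/m\in[0,1]$, so that
\begin{equation}\label{eq:prices}
\frac{w_b}V=\frac{\theta^2m^2}{8\bar\sigma^2},\qquad\frac{w_p}V=(1-\theta)m .
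\end{equation}
By passing to subsequences, assume that $\theta$ converges. If $\theta\to0$, then $V\sim w_p/m$ and \eqref{eq:boxes} suffices. Otherwise let $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Use Lemmas~\ref{lem:wide} and~\ref{lem:change} with
\[
\Delta_i=\frac{\kappa\theta m\sigma_i}{2\bar\sigma},\qquad\zeta=\kappa(1-\theta)m .
\]
The mean total overstatement is
\[
\zeta\sum_it_i+(1-\zeta)(1-\varepsilon)\sum_ib_i\Delta_i\ge(1-\zeta)(1+\varepsilon)\,mn/2 .
\]
Also $\E O_i^2\le\zeta b^2+\Delta_i^2b^2+b/4=O(mb^2)$, which gives the second moment condition. We may take
\begin{equation}\label{eq:lambdac}
\lambda=(1+\varepsilon)\kappa^2\frac{\theta^2m^2}{8\bar\sigma^2}+O_\varepsilon(1/b).
\end{equation}
Here $1/b=o(\theta^2m^2)$. By \eqref{eq:prices}, Lemma~\ref{lem:change} now gives
\[
(1+O(\varepsilon)+o(1))\,(w_bE_b+w_pB)/V\ge a-o(1).
\]
This proves (c).

\emph{Part (a).} For the upper bound use setting (i) if $m^2b\le1$, and setting (ii) with $\eta=m/2$ otherwise.

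The lower bound for boxes is \eqref{eq:boxes}. For ballots, fix $\varepsilon=1/2$, a large constant $b_0$ and a small constant $c_0$, both depending only on $\delta$. Split the sequence into three parts.
\begin{itemize}
\item If $b\le b_0$, use $E_b\ge B$ and \eqref{eq:boxes}.
\item If $b>b_0$ and $m\sqrt b\le c_0$, use the construction of part (b). The choice of $b_0$ and $c_0$ makes $\omega_i\le1/2$ and the $o(1)$ terms of Lemma~\ref{lem:rare} at most $1/10$ in absolute value. So Lemma~\ref{lem:change} applies, and \eqref{eq:lambdab} gives $\lambda=O(m/\sqrt b)$.
\item If $b>b_0$ and $m\sqrt b>c_0$, use the construction of part (c) with $\theta=1$. Then $\zeta=0$, and \eqref{eq:lambdac} gives $\lambda=O(m^2)$.
\end{itemize}
In every case $E_b=\Omega(a\min\{\sqrt b/m,1/m^2\})$.
\end{proof}

\section{Conclusion}\label{sec:conc}
Checking a reported subtotal does not require counting the whole box. A catch-up count fails with probability equal to the relative overstatement. When the subtotals are right and the order is random, an audit built from such counts reads $O(\sqrt b)$ ballots per draw. For regular sequences of two-candidate contests, no RLA improves on its workload by more than a constant factor. In two wide ranges of box sizes, none improves on the leading constant.

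We have not determined the best constant when $m^2b$ tends to a positive limit or when $b$ stays bounded. Our lower bounds do not treat contests with more candidates or with erroneous subtotals. We assume an accurate manifest and do not charge for preparing it, which can be a large cost in practice \cite{sublinear}. Finally, a pilot would be needed to measure the time per ballot of a catch-up count.

\appendix
\section{Proofs}\label{sec:proofs}
We consider one box with distribution $P_t$, where $t=\mu b$. After $j$ ballots, put
\[
r=b-j,\qquad k=t-S_j,\qquad x_j=j\mu-S_j=k-r\mu .
\]
Thus $r$ ballots remain, $k$ of them are for the winner, and the winner is $x_j$ votes behind the reported pace. We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$.

We use three estimates. First, the next ballot is a one with probability $k/r=\mu+x_j/r$. Given the past, the mean of $x_{j+1}^2-x_j^2$ is therefore
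\[
v+\frac{(1-2\mu)x_j-2x_j^2}r\le v+\frac1{8r}<1 .
\]
So for every stopping time $T$ and every $J<b$,
\begin{equation}\label{eq:second}
\E x_T^2\le\E T,\qquad\E x_{T\wedge J}^2\le\Big(v+\frac1{8(b-J)}\Big)\E[T\wedge J].
\end{equation}

Second, for $r\ge1$ and $0\le k\le r$, the standard lower bound on binomial coefficients \cite[Lemma~17.5.1]{cover} gives $f_r(k)\ge(2r)^{-1/2}e^{-r\kl(k/r,\mu)}$. (The cases $k=0$ and $k=r$ are immediate.) Since $\kl(p,\mu)\le(p-\mu)^2/v$,
\begin{equation}\label{eq:pmf}
f_r(k)\ge(2r)^{-1/2}\exp\big(-x_j^2/(rv)\big).
\end{equation}

Third, Stirling's formula gives $f_b(t)\sim(2\pi bv)^{-1/2}$, uniformly in $\mu\in[\delta,1-\delta]$.

We also note that $P_{t-d}$ is the law of independent Bernoulli$(\mu)$ values conditioned on their sum. It gives an observed prefix of length $j$ the probability
\begin{equation}\label{eq:prefix}
\mu^{S_j}(1-\mu)^{j-S_j}\,\frac{f_r(k-d)}{f_b(t-d)} .
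\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
We pair $\nu$ with its mirror image, which adds votes. The average of the two likelihood ratios turns out to be at least about $1-j/b$ on every path. So no stopping rule can drive it down quickly.

\emph{Step 1: the likelihood ratios.} Let $\nu'(d)=d\,f_b(t+d)/(bvf_b(t))$ for $1\le d\le b-t$. Let $Z_j$ and $Z'_j$ be the likelihood ratios of the first $j$ values under $\sum_d\nu(d)P_{t-d}$ and $\sum_d\nu'(d)P_{t+d}$, against $P_t$. By \eqref{eq:prefix},
\[
Z_j=\frac{\sum_y(k-y)_+f_r(y)}{bv\,f_r(k)},\qquad Z'_j=\frac{\sum_y(y-k)_+f_r(y)}{bv\,f_r(k)} .
\]
The relation $(r\mu-y)f_r(y)=\mu(r-y)f_r(y)-\mu(r-y+1)f_r(y-1)$ telescopes to de Moivre's identity \cite{dz},
\[
\sum_{y\le k}(r\mu-y)f_r(y)=\mu(r-k)f_r(k).
\]
Let $F_r(k)=\sum_{y\le k}f_r(y)$ and $G_j=F_r(k)-\mu f_r(k)$. Note that $F_r(k-1)\le G_j\le F_r(k)$. Since $r-k=r(1-\mu)-x_j$, the numerator of $Z_j$ equals $x_jG_j+rvf_r(k)$. The numerator of $Z'_j$ is that quantity minus $x_j$. Therefore
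\begin{equation}\label{eq:Z}
Z_j=1-\frac jb+\frac{x_jG_j}{bv\,f_r(k)},\qquad
Z_j+Z'_j=2+\frac2b\,(H_j-j),\qquad
H_j=\frac{x_j(G_j-\frac12)}{v\,f_r(k)} .
\end{equation}
In particular $Z_0=Z'_0=1$, so $\nu$ and $\nu'$ are probability distributions. Hence $Z$ and $Z'$ are nonnegative supermartingales under $P_t$. They are martingales up to time $\min(t,b-t)$, because every string of that length has positive probability.

The mean of $\nu$ is $\sum_y(t-y)_+^2f_b(y)/(bvf_b(t))$. Its numerator is asymptotic to $bv/2$, by the central limit theorem and the boundedness of standardized fourth moments. With Stirling's formula, the mean is asymptotic to $\sqrt{\pi bv/2}$.

\emph{Step 2: the size of $Z-1$.} If $j\le b/2$ and $|x_j|\le\sqrt b$, then \eqref{eq:pmf} and \eqref{eq:Z} give
\begin{equation}\label{eq:near}
|Z_j-1|\le j/b+O(|x_j|/\sqrt b).
\end{equation}
Put $\hat Z_j=\min(Z_j,2)$. In all other cases $(\hat Z_j-1)^2\le1\le2(j+x_j^2)/b$. So $(\hat Z_j-1)^2=O((j+x_j^2)/b)$ always, and by \eqref{eq:second},
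\begin{equation}\label{eq:quad}
\E(\hat Z_T-1)^2=O(\E T/b).
\end{equation}

\emph{Step 3: bounds on $H$.} A binomial distribution has a median equal to the floor or the ceiling of its mean \cite{kaas}. So there is an integer $y^*$ with $|y^*-r\mu|<1$ and $F_r(y^*-1)\le\frac12\le F_r(y^*)$.

If $k>y^*$, then $x_j>0$ and $G_j\ge\frac12$. If $k<y^*$, then $x_j<0$ and $G_j\le\frac12$. If $k=y^*$, then $|x_j|<1$ and $|G_j-\frac12|\le f_r(k)$. In every case $H_j\ge-1/v$. It follows that on every path,
\begin{equation}\label{eq:pointwise}
2-\hat Z_j\le Z'_j+\frac2b\Big(j+\frac1v\Big).
\end{equation}
Indeed, this follows from \eqref{eq:Z} when $Z_j\le2$, and the left side is zero otherwise.

Now fix an integer $J\ge1$ and let $b\to\infty$. At time $J$ we have $|x_J|\le J$. The quantity $|G_J-\frac12|$ is at most the sum of $f_r(y)$ over the integers $y$ between $k$ and $y^*$ inclusive. There are at most $|x_J|+2$ such terms. Each is $(1+o(1))f_r(k)$, because ratios of consecutive terms tend to $1$ within a bounded distance of $r\mu$. So for large $b$,
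\begin{equation}\label{eq:Hupper}
H_J\le(x_J^2+2|x_J|)/v+1 .
\end{equation}

\emph{Step 4: the mean of $\hat Z_T$.} Keep $J$ fixed and $b$ large. By \eqref{eq:near}, $\hat Z_j=Z_j$ for $j\le J$. Also $\E Z_{T\wedge J}=1$. Using \eqref{eq:pointwise}, then the supermartingale property of $Z'$, then \eqref{eq:Z}, we get
\begin{align*}
1-\E\hat Z_T&=\E[Z_J-\hat Z_T;\ T>J]\\
&\le\E\Big[Z_J+Z'_T-2+\frac2b\Big(T+\frac1v\Big);\ T>J\Big]\\
&\le\E\Big[Z_J+Z'_J-2+\frac2b\Big(T+\frac1v\Big);\ T>J\Big]\\
&=\frac2b\,\E\Big[H_J+(T-J)+\frac1v;\ T>J\Big].
\end{align*}
Markov's inequality gives $\Pr[T>J]\le\E T/J$. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\E[x_J^2/v;\ T>J]\le(1+o(1))\,\E[T\wedge J],\qquad\E[|x_J|;\ T>J]\le\E T/\sqrt J .
\]
Combine these with \eqref{eq:Hupper} and the identity $T\wedge J+(T-J)_+=T$. This gives
\[
1-\E\hat Z_T\le\big(1+o(1)+O(J^{-1/2})\big)\frac2b\,\E T .
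\]
The estimates are uniform in $T$ and $\mu$, and $J$ was arbitrary. Hence
\begin{equation}\label{eq:lin}
1-\E\hat Z_T\le(1+o(1))\frac2b\,\E T .
\end{equation}

\emph{Step 5: the divergence.} We have $L_T=1+\omega(Z_T-1)\ge1+\omega(\hat Z_T-1)$. Also $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. So
\[
D_T(P_t\|Q)\le\omega\,(1-\E\hat Z_T)+\omega^2\,\E(\hat Z_T-1)^2 .
\]
The lemma follows from \eqref{eq:quad} and \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Put $\mu'=\mu-\Delta$ and $J=\lfloor b/2\rfloor$. Since $0<t<b$, we have $b\ge2$ and $b/3\le J\le b/2$.

\emph{Up to time $J$.} Given the first $j$ values, the next is a one with probability $p_j=\mu+x_j/(b-j)$ under $P_t$. Under $Q$ this probability is some $q_j$ between $p_j$ and $\mu'$. Therefore
\begin{align*}
\kl(p_j,q_j)\le\kl(p_j,\mu')&=\kl(p_j,\mu)+\kl(\mu,\mu')+(p_j-\mu)\ln\frac{\mu(1-\mu')}{\mu'(1-\mu)}\\
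&\le\frac{(p_j-\mu)^2}v+\frac{\Delta^2}{2v}+O(\Delta^3)+O(\Delta|p_j-\mu|)\\
&\le(1+\varepsilon)\frac{\Delta^2}{2v}+O_\varepsilon\big((p_j-\mu)^2\big).
\end{align*}
By \eqref{eq:second},
\[
\sum_{j<J}\E[(p_j-\mu)^2;\ T>j]\le\frac4{b^2}\sum_{j<J}\E x_{T\wedge j}^2\le\frac2b\,\E T .
\]
The chain rule for relative entropy now gives
\[
\E[-\ln L_{T\wedge J}]=\E\sum_{j<T\wedge J}\kl(p_j,q_j)\le\Big((1+\varepsilon)\frac{\Delta^2}{2v}+O_\varepsilon(1/b)\Big)\E T .
\]

\emph{After time $J$.} It remains to bound $\E[\ln L_J-\ln L_T;\ T>J]$. Always $L_T\ge\varepsilon$. By \eqref{eq:prefix} with $d=0$,
\[
L_J=\varepsilon+(1-\varepsilon)\,\frac{(\mu')^{S_J}(1-\mu')^{J-S_J}}{\mu^{S_J}(1-\mu)^{J-S_J}}\cdot\frac{f_b(t)}{f_r(k)} .
\]
Maximizing over $\mu'$ shows that the first fraction is at most $e^{J\kl(S_J/J,\mu)}\le e^{x_J^2/(Jv)}$. The second is $O(e^{x_J^2/(rv)})$, by \eqref{eq:pmf} and Stirling's formula. So $\ln L_J\le O(1+x_J^2/b)$, and
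\[
\E[\ln L_J-\ln L_T;\ T>J]\le O_\varepsilon\big(\Pr[T>J]+\E x_{T\wedge J}^2/b\big)=O_\varepsilon(\E T/b),
\]
by Markov's inequality and \eqref{eq:second}. Adding the two parts proves the lemma.
\end{proof}

\end{document}
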